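# Remote Estimation of Gauss-Markov Processes over Shared Channels: The Value of Silence Can Be Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ornee and Sun developed a Whittle index policy for the remote estimation of $N$ scalar Gauss-Markov processes over $L$ non-preemptive channels with i.i.d. transmission times. Their estimators predict from the latest sample and ignore the fact that no newer sample has arrived. We study how much a joint design of the scheduler and the estimators can improve on the optimum of their problem. The improvement can exceed any constant factor. We construct instances with three unstable sources, one channel, and three possible transmission times, in which every scheduler that uses prediction is arbitrarily worse than an explicit design that decodes silence.

We also prove two limits on the improvement, for all $N$ and $L$, assuming only that each source alone has finite error under zero-wait sampling. First, Whittle's Lagrangian bound remains valid for arbitrary causal estimators that see their own packets, so prediction is jointly optimal when $N\le L$. Second, if no source is unstable, no joint design improves on the best signal-agnostic scheduler by more than the factor $5+2\sqrt6<10$.

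## I. Introduction

A monitor that tracks a remote plant needs an estimate at all times, including the intervals between packets. The usual choice is the *predictor*, which propagates the latest sample through the plant dynamics. Under signal-agnostic scheduling, the predictor minimizes the mean-squared error, and that error is a function of the Age of Information (AoI). Under signal-aware scheduling, the absence of a packet is itself an observation. The scheduler and the estimator could agree on what it means.

Ornee and Sun [1] studied signal-aware scheduling of $N$ independent sources
$$dX_{n,t}=\theta_n(\mu_n-X_{n,t})\,dt+\sigma_n\,dW_{n,t}\tag{1}$$
over $L$ channels with random transmission times. A source is stable if $\theta_n>0$, a Wiener process if $\theta_n=0$, and unstable if $\theta_n<0$. They fixed every estimator to be the predictor, proved indexability, and computed the Whittle index. Footnote 1 of [1] suggests that majorization arguments would recover the same estimator from a joint design, as they do in several single-source models.

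We show that this holds when every source has its own channel, and that it can fail by an arbitrarily large factor when a channel is shared. The theorems of [1], which assume the predictor, are not affected. Our contributions are as follows.

- We construct instances with $N=3$ unstable sources and $L=1$ in which the optimum of [1] exceeds the joint optimum by an arbitrarily large factor (Theorem 1). The better design adds a fixed function of the AoI to one predictor. Every scheduler that depends only on error magnitudes, including the Whittle index policy, suffers this loss whatever estimators it is paired with (Corollary 1).

- Under a moment condition, the Lagrangian lower bound of [1] holds for all estimators (Theorem 2). Hence the predictor is jointly optimal when $N\le L$ (Corollary 2). There are also instances in which decoding silence nearly attains this bound while prediction is arbitrarily far from it (Corollary 3).

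- The unbounded gain requires instability. Under the same condition, if all $\theta_n\ge0$, signal awareness and silence together gain at most $5+2\sqrt6$ over signal-agnostic scheduling (Theorem 3). The constant does not depend on $N$, $L$, the weights, or the transmission time distribution.

## II. Related Work

For a single discrete-time source, symmetric threshold scheduling and prediction were shown to be jointly optimal in [2]–[4], and for unreliable channels with feedback in [5], [6]. Guo and Kostina [7] proved the corresponding result for a class of continuous-time Markov processes with instantaneous delivery. The results on sampling with random transmission times in [8], [9] assume the predictor. Our Lemma 4 is a version of the rearrangement argument of Hajek, Mitzel, and Yang [2]. What we add to it is a decomposition that handles random transmission times and shared channels.

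Vasconcelos, Gagrani, Nayyar, and Mitra [10] proved that the symmetric design is globally optimal for several sources with separate estimators, when each source is i.i.d. in time with a symmetric unimodal density. Soleymani and Gündüz [11] studied joint design over slotted broadcast and multi-access channels.

Silence is known to help in other settings. Asymmetric rules can be better when the noise is bimodal [12], or when the receiver can distinguish a collision from an idle slot [13]. Luo, Ephremides, and Pappas [14] obtained a large constant-factor gain from silence for a prescribed sampler. In our example the noise is Gaussian, the estimator sees only one kind of silence, and the comparison is with the *best* scheduler for the predictor. To our knowledge, no separation of this kind was known for independent scalar Gauss-Markov sources with a central scheduler and separate estimators.

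The example is in the spirit of Witsenhausen's counterexample [15], for which Mitter and Sahai [16] obtained an unbounded gap by quantization. It also draws on the ideas of carrying information in packet timing [17] and of scheduling under recurring deadlines [18].

For one Wiener process with no delay, threshold sampling improves on periodic sampling at the same rate by a factor of three [19]. Theorem 3 gives a constant for the whole network model, using a Brownian moment inequality found in [20].

## III. Model and Formulation

### A. System Model

We use the model of [1]. The sources follow (1), with known deterministic initial values. Sample $i$ of source $n$ is taken and sent at time $S_{n,i}$, and is delivered at $D_{n,i}=S_{n,i}+Y_{n,i}$. The $Y_{n,i}$ are i.i.d. copies of a variable $Y\ge 0$ with $0<\mathbb E[Y]<\infty$, independent of the sources.

Transmissions are non-preemptive, $S_{n,i+1}\ge D_{n,i}$, and at most $L$ transmissions are in progress at a time. We set $S_{n,0}=0$ and do not count these initial packets against the channels.

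A causal scheduler $\pi$ observes the sources and the deliveries up to the present, and may use private randomness. It is *signal-agnostic* if it does not observe the sources. The AoI is $\Delta_n(t)=t-S_{n,i}$ for $t\in[D_{n,i},D_{n,i+1})$, and $\Delta_n(t)=t$ before $D_{n,0}$.

### B. Estimators

The predictor based on sample $i$, at age $s$, is $\mu_n+e^{-\theta_ns}(X_{n,S_{n,i}}-\mu_n)$. Its error and error variance are
$$O_{n,i}(s)=\sigma_n\int_0^s e^{-\theta_n(s-u)}\,dW_{n,S_{n,i}+u},\qquad p_n(s)=\sigma_n^2\int_0^se^{-2\theta_nu}\,du .$$

A general estimator $\hat X_{n,t}$ is a measurable function of $t$ and of the triples $(S_{n,j},X_{n,S_{n,j}},D_{n,j})$ delivered by time $t$. It sees neither the channels nor the packets of other sources. On $[D_{n,i},D_{n,i+1})$ its error has the form
$$X_{n,t}-\hat X_{n,t}=O_{n,i}(s)-b_{n,i}(s),\qquad s=t-S_{n,i},$$
where the *offset* $b_{n,i}(\cdot)$ is determined by packets $0,\dots,i$. The predictor corresponds to $b=0$. Before $D_{n,0}$, the estimator predicts from the initial value.

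We also write $\xi_n(t)=O_{n,i}(t-S_{n,i})$ for $t\in[S_{n,i},S_{n,i+1})$. This is the prediction error relative to the latest sample *sent*.

### C. Problem Formulation

For weights $w_n>0$, the cost of a design is
$$J(\pi,b)=\limsup_{t\to\infty}\frac1t\sum_{n=1}^Nw_n\,\mathbb E\int_0^t(X_{n,u}-\hat X_{n,u})^2\,du .$$
We compare
$$J_{\rm joint}=\inf_{\pi,b}J(\pi,b),\qquad J_{\rm pred}=\inf_\pi J(\pi,0),\qquad J_{\rm age}=\inf_{\pi\text{ signal-agnostic}}J(\pi,0).$$
Clearly $J_{\rm joint}\le J_{\rm pred}\le J_{\rm age}$. The value $J_{\rm pred}$ is the optimum of problem (8)–(9) in [1].

Let $\beta_n(\lambda)$ be the optimal average cost of source $n$ alone, with the predictor, when each unit of channel time costs $\lambda$. This is problem (16) in [1]. Whittle's Lagrangian bound is
$$J_{\rm rel}=\sup_{\lambda\ge0}\Big\{\sum_n\beta_n(\lambda)-\lambda L\Big\}.$$

Let $Y'$ be an independent copy of $Y$. Throughout, we assume
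$$A_n:=\mathbb E\int_Y^{Y+Y'}p_n(s)\,ds<\infty\quad\text{for every }n.\tag{2}$$
This says that each source alone has finite error under zero-wait sampling. It implies that $m_n:=\mathbb E[e^{-2\theta_nY}]$ and $\bar p_n:=\mathbb E[p_n(Y)]$ are finite.

## IV. Main Results

### A. An Unbounded Gain from Silence

*1) The instances.* Let $N=3$ and $L=1$. Fix an integer $K\ge21$, put $T=K^5$, and let $R$ be a large parameter. The transmission time takes the values $3$, $4$, and $T$, with probabilities
$$q_4=K^{-4},\qquad q_T=e^{-R(T-3)},\qquad q_3=1-q_4-q_T.$$
Source $n$ has $\mu_n=0$, $\theta_n=-r_n/2$, and $\sigma_n^2=r_n$. Thus $p_n(s)=e^{r_ns}-1$ and $m_n=\mathbb E[e^{r_nY}]$. The remaining parameters are as follows.

| $n$ | $r_n$ | $d_n$ | $w_n$ |
|---|---|---|---|
| 1 | $\ln K$ | – | $r_1$ |
| 2 | $R$ | $10.5$ | $r_2e^{-r_2d_2}/m_2$ |
| 3 | $4RT$ | $2T+8.5$ | $r_3e^{-r_3d_3}/m_3$ |

**Theorem 1.** *For every integer $K\ge21$ and all sufficiently large $R$, this instance satisfies*
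$$J_{\rm joint}\le41\,K^{10}\ln K\qquad\text{and}\qquad J_{\rm pred}\ge K^{12}/12000 .$$
*Hence $J_{\rm pred}/J_{\rm joint}$ is unbounded over instances with three sources and one channel.*

The two bounds are Propositions 1 and 2 below.

Sources 2 and 3 act as constraints. Each costs almost nothing when it is served in time, and is very expensive otherwise. They leave the scheduler two main ways to prepare the next transmission of source 1.

- A *probe* sends source 2. If it lasts 3, source 1 may follow. If it lasts 4, the probe has failed.
- A *recovery* sends source 3 and then source 2. It takes longer, but source 1 may follow unless the very rare duration $T$ occurs.

A probe fails with probability $K^{-4}$, and a failure multiplies the squared error of source 1 by about $K^4$. These factors cancel. The dominant cost therefore does not depend on whether the scheduler tolerates one failure or $K$ failures before it starts a recovery. The scheduler can use this number to encode the current error. On the event that dominates the cost, the length of the silence reveals it to the estimator.

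*2) A design that decodes silence.* For a sample $i$ of source 1, put $Z_s=K^{-s/2}O_{1,i}(s)$. This is a Gaussian martingale with variance $1-K^{-s}$.

Let $\rho=2\sqrt{\ln K}$. Divide $[-\rho,\rho]$ into $K$ equal intervals with midpoints $z_1,\dots,z_K$, and let $Q$ be the index of the midpoint nearest to $Z_3$. The scheduler knows $Q$ by the time the sample is delivered.

Estimators 2 and 3 are predictors. Estimator 1 uses the offset $b(s)=K^{s/2}\zeta(s)$, where
$$\zeta(s)=z_j\ \text{ for } s\in[8+4j,\,12+4j),\ 1\le j\le K,\qquad \zeta(s)=0\ \text{ otherwise}.\tag{3}$$

> **Algorithm 1: Scheduling with an encoded timeout**
>
> *Recovery.* Send source 3 and then source 2. Repeat this pair until neither transmission in the pair lasts $T$.
>
> Idle until time $T$ and run a recovery. Then repeat the following *round* without idling, where $S$ denotes its starting time.
>
> 1. Send source 1.
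> 2. If that transmission lasts $T$, send source 2 once if the transmission that ended at $S$ lasted 4, and in either case run a recovery.
> 3. Otherwise, if $\Delta_3(S)>T/2$, send source 2 once and run a recovery.
> 4. Otherwise, send source 2 repeatedly until a transmission does not last 4 or $Q$ transmissions have been made. Unless the last one lasted 3, run a recovery.

**Proposition 1.** *For all sufficiently large $R$, Algorithm 1 with the offset (3) has cost at most $41K^{10}\ln K$.*

*Proof.* See Appendix B. ∎

*3) A converse for the predictor.*

**Proposition 2.** *For all sufficiently large $R$, every causal scheduler satisfies $J(\pi,0)\ge K^{12}/12000$.*

*Proof sketch.* A scheduler of moderate cost almost never sends source 1 when doing so endangers source 2 or 3. After a run of failed probes, it must therefore keep probing or wait for a recovery. The first choice adds a cost of order $K^9$ for each probe, and the second costs order $K^{12}$. Appendix C gives the full proof. ∎

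Call a scheduler *symmetric* if it observes the sources only through the processes $|\xi_n|$. The Whittle index policy of [1] is symmetric, because its index is even in the error and equals $-\infty$ during a transmission.

**Corollary 1.** *In the instances of Theorem 1, every symmetric scheduler has cost at least $K^{12}/12000$ with every choice of estimators.*

*Proof.* Reflect the increments of $W_n$ after $S_{n,i}$. This preserves the probability law, the schedule, and $b_{n,i}$, and it changes the sign of $O_{n,i}$. The expected cost on $[D_{n,i},D_{n,i+1})$ is therefore that of $O_{n,i}^2+b_{n,i}^2$. Hence $J(\pi,b)\ge J(\pi,0)$, and Proposition 2 applies. ∎

### B. Limits on the Gain

We now return to arbitrary $N$, $L$, weights, and transmission times satisfying (2).

**Theorem 2.** $J_{\rm joint}\ge J_{\rm rel}$.

*Proof sketch.* We move the error accumulated during a transmission to the period before that transmission starts. This gives a stopping problem with running cost $m_n(O-\tilde b)^2+\bar p_n$, for an averaged offset $\tilde b$. At a constant channel price, rearrangement shows that $\tilde b=0$ is best. The full proof is in Appendices A, D, and E. ∎

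**Corollary 2.** *If $N\le L$, then $J_{\rm joint}=J_{\rm pred}=\sum_n\beta_n(0)$.*

*Proof.* Giving each source a channel shows $J_{\rm pred}\le\sum_n\beta_n(0)\le J_{\rm rel}$. Now apply Theorem 2. ∎

**Corollary 3.** *There is a sequence of instances with $N=4$ and $L=1$ along which $J_{\rm joint}/J_{\rm rel}\to1$ and $J_{\rm pred}/J_{\rm rel}\to\infty$.*

*Proof.* Add to the instance of Theorem 1 a source with $w_4=1$, $\theta_4=K$, and $\sigma_4^2/(2\theta_4)=K^{11}$. Never sampling it gives $J_{\rm joint}\le K^{11}+41K^{10}\ln K$. Lemma 1 in Appendix A gives
$$J_{\rm rel}\ge\beta_4(0)\ge\bar p_4\ge K^{11}(1-e^{-6K}).$$
A three-source scheduler can simulate source 4 privately and idle during its transmissions, so $J_{\rm pred}\ge K^{12}/12000$. Use Theorem 2 and let $K\to\infty$. ∎

**Theorem 3.** *If $\theta_n\ge0$ for every $n$, then*
$$J_{\rm joint}\le J_{\rm pred}\le J_{\rm age}\le(5+2\sqrt6)\,J_{\rm joint}.$$

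*Proof sketch.* Run the given scheduler on independent simulated copies of the sources. The resulting scheduler is feasible and signal-agnostic, and its AoI processes have the same law as before. Rearrangement and a moment inequality compare the two costs. Appendix F gives the full proof. ∎

## V. Conclusion

In the model of [1], prediction is jointly optimal when channels are not shared, and it loses less than a factor of ten when no source is unstable. With three unstable sources on one channel, it can lose any factor. Our instances are finely tuned and have extreme parameters, so they establish a worst case and do not indicate typical gains.

We do not know whether the gain can be unbounded with two sources, or with $N>L\ge2$. We also do not know whether silence gives any strict gain when no source is unstable, or what the best constant in Theorem 3 is.

## Appendix A: A Decomposition of the Cost

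Fix a source and drop its index. For a horizon $t$, put
$$I(t)=\{i:S_i<t\},\qquad \tau_i=\max\{Y_i,\ \min(S_{i+1},t)-S_i\}.$$
Then $\sum_{i\in I(t)}\tau_i\ge t$. Also $\mathbb E|I(t)|<\infty$, since $S_{i+1}\ge S_i+Y_i$.

On $\{S_i<t\}$, let $(\mathcal G_s)$ be the right-continuous filtration generated by this source up to time $S_i+s$, the entire paths of the other sources, the scheduler's randomness, and all transmission times except this source's $Y_{i+1},Y_{i+2},\dots$. Causality gives the following facts.

- $S_i$, $Y_i$, and $b_i$ are $\mathcal G_0$-measurable, and $\tau_i$ is a $(\mathcal G_s)$-stopping time.
- $O_i$ is driven by a $(\mathcal G_s)$-Brownian motion.
- $Y_{i+1}$ is independent of $\mathcal G_\infty$, and $\{S_i<t\}$ is independent of $(Y_i,Y_{i+1})$.

**Lemma 1.** *There are constants $\kappa_H$, independent of the design, with $\kappa_H\to1$ as $H\to\infty$, such that every design satisfies*
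$$\mathbb E\int_0^{t+2H}(X_u-\hat X_u)^2du\ \ge\ \kappa_H\,\mathbb E\sum_{i\in I(t)}\int_0^{\tau_i}\big[m(O_i(s)-\tilde b_i(s))^2+\bar p\big]ds.\tag{4}$$
*Here $\tilde b_i$ is $\mathcal G_0$-measurable, vanishes on $[0,Y_i)$, and is zero if $b_i=0$. Moreover, every scheduler satisfies*
$$\mathbb E\int_0^tp(\Delta(u))\,du\ \le\ A+\mathbb E\sum_{i\in I(t)}\int_0^{\tau_i}[m\,p(s)+\bar p]\,ds.\tag{5}$$

*Proof.* The identity $p(s+y)=e^{-2\theta y}p(s)+p(y)$ gives
$$\mathbb E[p(s+Y)]=m\,p(s)+\bar p,\qquad A=\mathbb E\int_0^Y[m\,p(s)+\bar p]\,ds.\tag{6}$$

Write $Y'=Y_{i+1}$. The estimator uses sample $i$ at all ages in $[Y_i,\tau_i+Y')$. Split this interval at $Y_i+Y'$. Keep the first part only if $Y_i,Y'\le H$, and the second only if $Y'\le H$. The retained parts end by time $t+2H$, because the second part is nonempty only if $S_i+\tau_i\le t$.

The process $O_i$ is centered and independent of $(\mathcal G_0,Y')$. The first part therefore has expected cost at least $\mathbb P(S_i<t)A_H$, where
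$$A_H=\mathbb E\Big[\mathbf 1_{\{Y,Y'\le H\}}\int_Y^{Y+Y'}p(s)\,ds\Big].$$

The second part costs $\mathbf 1_{\{Y'\le H\}}\int_{Y_i}^{\tau_i}(O_i(s+Y')-b_i(s+Y'))^2ds$. The event $\{Y_i\le s<\tau_i\}$ belongs to $\mathcal G_s$. Given $\mathcal G_s$, the integrand, including the indicator, has mean
$$\int_{[0,H]}\big[(e^{-\theta y}O_i(s)-b_i(s+y))^2+p(y)\big]\,\mathbb P(Y\in dy)\ \ge\ m_H(O_i(s)-\tilde b_i(s))^2+\bar p_H .$$
This is Jensen's inequality, with $m_H=\mathbb E[e^{-2\theta Y};Y\le H]$, $\bar p_H=\mathbb E[p(Y);Y\le H]$, and
$$\tilde b_i(s)=\frac1{m_H}\int_{[0,H]}e^{-\theta y}\,b_i(s+y)\,\mathbb P(Y\in dy),\qquad s\ge Y_i.$$
If this integral is not absolutely convergent, the conditional mean is infinite and we set $\tilde b_i(s)=0$.

By (6), the ages in $[0,Y_i)$ contribute $\mathbb P(S_i<t)A$ to the expectation on the right of (4). So (4) holds with $\kappa_H=\min\{A_H/A,\ m_H/m,\ \bar p_H/\bar p\}$. We take the minimum of these constants over the sources.

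For (5), the time before $D_0$ contributes at most $A$. Before time $t$, sample $i$ is used only at ages in $[Y_i,\tau_i+Y')$. Split this interval as above, without truncation, and use (6). ∎

With $b_i=0$ and no truncation, the same computation shows that every $(\mathcal G_s)$-stopping time $\tau\ge Y_i$ satisfies
$$\mathbb E\int_{Y_i}^{\tau+Y'}O_i(s)^2ds=\mathbb E\int_0^\tau[mO_i(s)^2+\bar p]\,ds.\tag{7}$$

## Appendix B: Proof of Proposition 1

Every round ends with a transmission of source 2 that lasts 3 or 4. It can last 4 only if it ends a recovery. The initial samples have finite expected cost for large $R$, by the estimate for a recovery below, and do not affect the time average.

**Sources 2 and 3.** The schedule is independent of these two sources, so their mean-squared errors are $\mathbb E[p_n(\Delta_n(t))]$. We have $m_np_n(s)+\bar p_n\le m_ne^{r_ns}$. By (5), each sample contributes at most $\mathbb E[e^{r_n(g-d_n)}]$, where $g$ is the time until that source is next sampled.

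Consider a sample of source 2, and let $y_1,y_2,y_3$ be the durations of its transmission and the next two. In Algorithm 1, $g\le y_1+y_2$ unless $(y_1,y_2)=(3,T)$, in which case $g\le3+T+y_3$. Since $q_Te^{RT}=e^{3R}$ and $m_2\le2e^{4R}$,
$$\mathbb E[e^{Rg}\mid\text{past}]\le m_2^2+e^{6R}m_2\le6e^{10R}.$$
The sample therefore contributes at most $6e^{-R/2}$.

For source 3, we claim that $g\le2T+8$ always. If its recovery pair contains a duration $T$, then $g\le2T$. Otherwise, consider the next round that contains a recovery.

- If this round sends source 2 before the recovery in Step 2, then it directly follows the previous recovery. Hence $g\le8+2T$.
- In every other case, the round reaches its recovery within time $T+4K$. Each intervening round starts with $\Delta_3\le T/2$ and lasts at most $4K+4$. Hence $g\le 3T/2+8K+4\le2T$.

Each sample of source 3 thus contributes at most $e^{-r_3/2}$. Samples are at least 3 time units apart, so the average cost of sources 2 and 3 tends to zero as $R\to\infty$.

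**Source 1.** Condition on the past at the start $S$ of a round. Call the round *forced* if $\Delta_3(S)>T/2$. Let $\Lambda$ be the length of the round plus the duration of the next transmission of source 1. The cost associated with the sample taken at $S$ is at most
$$\int_3^\Lambda r_1K^s\,(Z_s-\zeta(s))^2\,ds.\tag{8}$$
Given $Z_3$, the variable $\Lambda$ is independent of the later increments of $Z$. For $s\ge3$,
$$\mathbb E[(Z_s-\zeta(s))^2\mid Z_3]\le(Z_3-\zeta(s))^2+K^{-3}\le2Z_3^2+2\rho^2+1.\tag{9}$$
The last expression has mean at most $3+8\ln K\le9\ln K$. Also, $\int_3^\Lambda r_1K^sds\le K^\Lambda$.

To compute $\mathbb E[K^\Lambda\mid Z_3]$, give duration $y$ the weight $u_y=q_yK^y$, and sum the products of weights over the possible duration sequences. We have $u_3\le K^3$, $u_4=1$, and $u_T\to0$ as $R\to\infty$. A recovery has total weight
$$(u_3+1)^2\sum_{k\ge0}\big(2u_T(u_3+1)+u_T^2\big)^k,$$
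and at most $K+2$ other transmissions enter $\Lambda$. For large $R$, the sequences that contain $T$ therefore have total weight at most 1. Put $u=K^3+1$.

In a forced round, a sequence without $T$ has five transmissions. So $\mathbb E[K^\Lambda\mid Z_3]\le u^5+1\le2K^{15}$, and (8) has mean at most $18K^{15}\ln K$.

Now take an unforced round with $Q=j$. Call
$$(3,\underbrace{4,\dots,4}_{j},3,3,3)$$
the *main sequence*. It has probability at most $K^{-4j}$ and gives $\Lambda=12+4j$. We first bound everything except the last four time units of the main sequence.

- Sequences without $T$ in which a probe succeeds have total weight at most $Ku^3$.
- The other non-main sequences without $T$ have total weight $(u_3+1)^4-u_3^4\le4u^3$.
- Sequences containing $T$ have total weight at most 1.
- Ages below $8+4j$ on the main sequence contribute weight at most $K^{-4j}K^{8+4j}=K^8$.

These weights sum to at most $2K^{10}$. By (9), their expected cost is at most $18K^{10}\ln K$.

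On the last four time units of the main sequence, $\zeta(s)=z_Q$, and the weight is at most $K^{12}$. The quantizer satisfies $|Z_3-z_Q|\le\rho/K+(|Z_3|-\rho)^+$, and $\mathbb E[((|Z_3|-\rho)^+)^2]\le e^{-\rho^2/2}=K^{-2}$. By the first inequality in (9), this part costs at most
$$K^{12}\Big(\frac{8\ln K+2}{K^2}+K^{-3}\Big)\le9K^{10}\ln K.$$

Rounds last at least 6. Forced rounds start more than $T/2=K^5/2$ apart, because each of them samples source 3. The average cost of source 1 is therefore at most
$$\tfrac{27}{6}K^{10}\ln K+36K^{10}\ln K=40.5\,K^{10}\ln K.$$
Adding the vanishing cost of sources 2 and 3 completes the proof. ∎

## Appendix C: Proof of Proposition 2

We may assume $J(\pi,0)\le K^{12}$. In this appendix, "cost" refers to the integrand of
$$C(t)=\sum_{n=1}^3w_nm_n\,\mathbb E\int_0^t\xi_n(u)^2du.$$
By (4), $\limsup_{t\to\infty} C(t)/t\le J(\pi,0)$.

Let $\mathcal W$ be generated by the entire source paths, the scheduler's randomness, and the initial delays. Since $L=1$, we can list the transmissions in order. Given $\mathcal W$, their durations are i.i.d. copies of $Y$. The source and starting time of each transmission are determined by $\mathcal W$ and the earlier durations.

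For a source $n$ and a stopping time $a$, define
$$Z^{n,a}_s=\xi_n(a)+\sqrt{r_n}\int_0^se^{-r_nu/2}\,dW_{n,a+u}.$$
Until source $n$ is next sampled, $\xi_n(a+s)=e^{r_ns/2}Z_s^{n,a}$. Call $a$ *$z$-large* for source $n$ if $|Z_s^{n,a}|\ge z$ for all $s\ge3$.

If $a$ is not $z$-large, then either $|Z_3^{n,a}|<2z$ or $\sup_{s\ge3}|Z_s^{n,a}-Z_3^{n,a}|>z$. The Gaussian density bound and Doob's inequality give
$$\mathbb P(a\text{ is not }z\text{-large}\mid\text{past at }a)\le2z+e^{-3r_n}/z^2.\tag{10}$$
If $a$ is $z$-large and source $n$ is not sampled in $(a,a+g)$, where $g\ge3$, then
$$\int_a^{a+g}r_n\xi_n(u)^2du\ge z^2(e^{r_ng}-e^{3r_n}).\tag{11}$$

Call a sample of source 1 at time $s\ge T$ *unsafe* if at least one of the following holds:

- **(U1)** $\Delta_2(s)\ge7$;
- **(U2)** $\Delta_2(s)\ge4$ and $\Delta_3(s)\ge9$.

At such a time no other packet is in transit, so $\Delta_2(s)$ and $\Delta_3(s)$ are the times since those sources were last sampled. Let $V(t)$ be the expected number of unsafe samples before $t$.

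**Lemma 2.** *We have $\limsup_{t\to\infty} V(t)/t\le\eta_R$, where $\eta_R$ does not depend on $\pi$ and tends to zero as $R\to\infty$ with $K$ fixed.*

*Proof.* Fix an integer $\ell\ge T$. At most one transmission starts in $[\ell,\ell+1)$. If it is an unsafe sample, taken at time $s$, put $a_n=\max\{\ell-9,\ s-\Delta_n(s)\}$ for $n=2,3$. Then $s-a_n\ge\min\{9,\Delta_n(s)\}$.

Let $F_\ell$ be the event that such a sample exists and that each $a_n$ is $(1/R)$-large for source $n$. Each $a_n$ is either $\ell-9$ or one of at most four sampling times of source $n$ in $(\ell-9,\ell+1)$. Applying (10) to these stopping times gives
$$\mathbb P(\text{an unsafe sample occurs in }[\ell,\ell+1))\le\mathbb P(F_\ell)+10\,(2/R+R^2e^{-3R}).$$

The event $F_\ell$ is determined by $\mathcal W$ and the durations of the transmissions before $s$. Condition on these. We use (11) in three cases.

*Case 1: (U1) holds.* With probability $q_4$, the transmission at $s$ lasts 4. Source 2 is then not sampled in $(a_2,a_2+11)$, which costs at least $e^{R/2}/(2R^2)$.

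*Case 2: (U2) holds, and if the transmission at $s$ lasts $T$, the scheduler next sends source 2.* With probability $q_T^2$, both transmissions last $T$. Source 3 is then not sampled in $(a_3,a_3+2T+9)$. The expected cost is at least
$$q_T^2e^{2RT}/(2R^2)=e^{6R}/(2R^2).$$

*Case 3: (U2) holds, and if the transmission at $s$ lasts $T$, the scheduler next sends source 1 or 3, or never sends again.* With probability at least $q_Tq_4$, source 2 is not sampled in $(a_2,a_2+T+8)$. The expected cost is at least
$$q_Tq_4e^{R(T-2.5)}/(2R^2)=q_4e^{R/2}/(2R^2).$$

All these costs occur in $[\ell-9,\ell+2T+10]$. Hence
$$\mathbb P(F_\ell)\le2K^4R^2e^{-R/2}\,\big[C(\ell+2T+10)-C(\ell-9)\big].$$
Summing over $\ell$ proves the lemma with
$$\eta_R=10\,(2/R+R^2e^{-3R})+2(2T+19)K^{16}R^2e^{-R/2}.\qquad∎$$

Put $G=4K^3+5$, and take $R$ large enough that $q_3^2\ge1/2$. Consider a sample of source 1 at time $S\ge T$, and let $g\le\infty$ be the time until its next sample. Define $\tilde g=G$ if $g\ge G$ or the next sample is unsafe, and $\tilde g=g$ otherwise.

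**Lemma 3.** *Given $\mathcal W$ and the durations of the transmissions before $S$, the mean of $K^{\tilde g}$ is at least $K^9/2$.*

*Proof.* Follow the scheduler along the duration sequence $3,4,4,\dots$, starting with the transmission at $S$. Let $j\le\infty$ be the number of consecutive transmissions of source 2 that directly follow this first one.

Suppose $j\ge K^3$. For $0\le k<K^3$, consider the event that the durations begin with 3, then $k$ fours, then 3. These events are disjoint. The $k$-th has probability $q_3^2K^{-4k}$, and on it $\tilde g\ge6+4k$. Together they contribute at least $K^3q_3^2K^6\ge K^9/2$.

Suppose $j<K^3$. The event that the durations begin with 3 and then $j$ fours has probability $q_3K^{-4j}$. It suffices to show that $\tilde g\ge9+4j$ on this event. Since $G\ge9+4j$, we need only show that the next sample of source 1 is unsafe when $g<9+4j$.

In that case, the sample follows the $j$ transmissions of source 2 either directly or after exactly one transmission of source 3. At time $S$, both $\Delta_2$ and $\Delta_3$ are at least 3, and one of them is at least 6. At the next sample of source 1, the ages are therefore as follows.

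- If it follows directly and $j\ge1$, then $\Delta_2\ge4$ and $\Delta_3\ge10$. So (U2) holds.
- If it follows directly and $j=0$, then both ages are at least 6 and one is at least 9. So (U1) or (U2) holds.
- If it follows source 3, then $\Delta_2\ge7$ when $j\ge1$, and $\Delta_2\ge9$ when $j=0$. So (U1) holds. ∎

We now bound the cost of source 1. By (10), each stopping time is $(1/8)$-large for source 1 with conditional probability at least $1/2$. Also $m_1\ge K^3$.

If $S$ is $(1/8)$-large, (11) shows that the cost on $[S,S+\min(g,G)]$ is at least
$$\frac{K^3}{64}\big(K^{\min(g,G)}-K^3\big)\ \ge\ \frac{K^3}{64}\Big(K^{\tilde g}-K^3-K^G\,\mathbf 1_{\{g<G,\ \text{next sample unsafe}\}}\Big).$$
Whether $S$ is large is determined by the conditioning in Lemma 3. Let $M(t)$ be the expected number of samples of source 1 in $[T,t)$. Since $\frac12(K^9/2-K^3)\ge K^9/5$, summing over these samples gives
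$$C(t+G)\ge\frac{K^{12}}{320}M(t)-K^{G+3}V(t+G).\tag{12}$$

To cover schedulers that sample rarely, take $\lfloor(t-T)/9\rfloor$ disjoint intervals of length 9 in $[T,t)$. Suppose one of them has a $(1/8)$-large left endpoint and contains no sample of source 1. By (11), it costs at least $K^3(K^9-K^3)/64\ge K^{12}/320$. Therefore
$$C(t)\ge\frac{K^{12}}{320}\Big(\frac12\Big\lfloor\frac{t-T}9\Big\rfloor-M(t)\Big).\tag{13}$$

Add (12) and (13), divide by $2t$, and apply Lemma 2. This gives
$$J(\pi,0)\ge\frac{K^{12}}{11520}-\frac12K^{G+3}\eta_R,$$
which is at least $K^{12}/12000$ for large $R$. ∎

## Appendix D: A Rearrangement Lemma

Let $dO=-\theta O\,ds+\sigma\,dW$ with $O(0)=0$, where $W$ is a Brownian motion in a filtration $(\mathcal G_s)$. For a continuous function $f$ and $y\ge0$, put
$$\Phi_f^k(y)=\min_\tau\ \mathbb E\int_0^\tau[O(s)^2-f(s)]\,ds.$$
The minimum is over stopping times of $O$ with values in the grid $\{y+j2^{-k}:0\le j\le k2^k\}$. The grids are nested, so $\Phi_f^k(y)$ decreases to a limit $\Phi_f(y)$.

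**Lemma 4.** *Let $b$ be a deterministic measurable function that vanishes on $[0,y)$, and let $\tau\ge y$ be a bounded $(\mathcal G_s)$-stopping time. Then*
$$\mathbb E\int_0^\tau[(O(s)-b(s))^2-f(s)]\,ds\ge\Phi_f(y).$$

We use Riesz's rearrangement inequality [21, Thm. 3.7]. It states that, for nonnegative integrable $h_1,h_2,h_3$ on $\mathbb R$, the integral $\iint h_1(x)h_2(x-z)h_3(z)\,dx\,dz$ does not decrease when each $h_i$ is replaced by its symmetric decreasing rearrangement $h_i^*$. For a set $B$, let $B^*$ be the centered interval of the same measure.

*Proof.* We may assume that the left side is finite. If $b^M$ is $b$ clipped to $[-M,M]$, then $|O-b^M|\le\max\{|O|,|O-b|\}$. By dominated convergence, it suffices to treat bounded $b$. Rounding $\tau$ up to the $k$-th grid and letting $k\to\infty$, it then suffices to prove the bound $\Phi_f^k(y)$ for stopping times on that grid.

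Put $h=2^{-k}$ and $s_j=y+jh$. Define the one-step reward
$$v_j(x)=\mathbb E\Big[\int_{s_j}^{s_{j+1}}[f(s)-(O(s)-b(s))^2]\,ds\ \Big|\ O(s_j)=x\Big].$$
A superscript $0$ denotes the case $b=0$. Then $v_j^0(x)=\gamma_j-\alpha x^2$ for constants $\gamma_j$ and $\alpha>0$. Completing the square gives $v_j(x)\le v_j^0(x-x_j)$ for some $x_j$. Hence $\int_Bv_j\le\int_{B^*}v_j^0$ for every bounded Borel set $B$.

Let $PU(x)=\int\varphi(z-e^{-\theta h}x)U(z)\,dz$ be the transition operator, where $\varphi$ is a centered Gaussian density. The optimal rewards, also in the filtration $(\mathcal G_s)$, satisfy
$$U_{k2^k}=0,\qquad U_j=(v_j+PU_{j+1})^+.$$
These functions are continuous with compact support. Each $U_j^0$ is symmetric decreasing, because Gaussian convolution preserves this property.

We show by backward induction that, for every Borel set $B$ of finite measure,
$$\int_BU_j\le\int_{B^*}U_j^0.\tag{14}$$
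Put $E=B\cap\{U_j>0\}$ and $\psi(z)=\int_{E^*}\varphi(z-e^{-\theta h}x)\,dx$. Then
$$\int_EPU_{j+1}\le\int\psi\,U_{j+1}^*\le\int\psi\,U_{j+1}^0=\int_{E^*}PU_{j+1}^0.$$
The first inequality is Riesz's, after rescaling $x$. For the second, $\psi$ is a nonnegative mixture of indicators of centered intervals, and the induction hypothesis gives $\int_{-a}^aU_{j+1}^*\le\int_{-a}^aU_{j+1}^0$ for all $a$. Adding the inequality for $v_j$ yields
$$\int_BU_j=\int_E(v_j+PU_{j+1})\le\int_{E^*}(v_j^0+PU_{j+1}^0)\le\int_{B^*}U_j^0.$$

If $y>0$, the density of $O(y)$ is also a nonnegative mixture of indicators of centered intervals. So (14) gives $\mathbb E[U_0(O(y))]\le\mathbb E[U_0^0(O(y))]$. If $y=0$, the same follows by shrinking a centered interval to a point. The costs on $[0,y)$ agree, which completes the proof. ∎

## Appendix E: Proof of Theorem 2

Fix $\lambda\ge0$ and a source. Write $\beta=\beta_n(\lambda)$, which is finite by (2), and let $f$ be the constant $(\beta/w-\bar p)/m$.

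Consider the single-source policy that applies the optimal grid rule for $\Phi_f^k(Y_i)$ after each delivery. Since $f$ is constant, this rule depends only on the error and the number of grid steps since the delivery. Its inter-sampling times are i.i.d. copies of a variable $\tau$. By (7), Wald's identity, and the elementary renewal theorem, its average cost is at most
$$\frac{w\,\mathbb E\int_0^\tau[mO(s)^2+\bar p]\,ds+\lambda\mathbb E[Y]}{\mathbb E[\tau]}.$$
This ratio is at least $\beta$, so $wm\,\mathbb E[\Phi_f^k(Y)]\ge-\lambda\mathbb E[Y]$. The variable $\Phi_f^0(Y)$ is integrable by (2), so monotone convergence gives
$$wm\,\mathbb E[\Phi_f(Y)]\ge-\lambda\mathbb E[Y].\tag{15}$$

Now take any design for the full system. Apply Lemma 4, conditionally on $\mathcal G_0$, to each term of (4). Using (15), the independence of $\{S_i<t\}$ and $Y_i$, and $\sum_{i\in I(t)}\tau_i\ge t$, we obtain
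$$w_n\mathbb E\int_0^{t+2H}(X_{n,u}-\hat X_{n,u})^2du\ge\kappa_H\big(\beta_n(\lambda)\,t-\lambda\,\mathbb E[Y]\,\mathbb E|I_n(t)|\big).\tag{16}$$

The channel constraint gives $\sum_n\sum_{i\in I_n(t)}\min(Y_{n,i},H)\le L(t+H)+NH$. Taking expectations,
$$\sum_n\mathbb E|I_n(t)|\le\frac{L(t+H)+NH}{\mathbb E[\min(Y,H)]}.$$
Sum (16) over $n$ and divide by $t$. Letting $t\to\infty$ and then $H\to\infty$ gives $J(\pi,b)\ge\sum_n\beta_n(\lambda)-\lambda L$. ∎

## Appendix F: Proof of Theorem 3

Put $c=5-2\sqrt6$, so that $1/c=5+2\sqrt6$.

**Lemma 5.** *If $\theta\ge0$, then $\mathbb E\int_0^\tau[O(s)^2-c\,p(s)]\,ds\ge0$ for every bounded stopping time $\tau$.*

*Proof.* Let $B$ be a standard Brownian motion and $\nu$ a bounded stopping time. The martingale $B_u^4-6uB_u^2+3u^2$ and the Cauchy–Schwarz inequality give
$$\mathbb E[B_\nu^4]+3\mathbb E[\nu^2]\le6\sqrt{\mathbb E[B_\nu^4]\,\mathbb E[\nu^2]}.$$
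Hence $\mathbb E[B_\nu^4]\ge(3-\sqrt6)^2\,\mathbb E[\nu^2]=3c\,\mathbb E[\nu^2]$, which is the fourth-moment case of [20]. Since $\mathbb E\int_0^\nu B_u^2du=\mathbb E[B_\nu^4]/6$,
$$\mathbb E\int_0^\nu(B_u^2-cu)\,du\ge0.\tag{17}$$
This proves the case $\theta=0$.

For $\theta>0$, write $O(s)=\sigma e^{-\theta s}B_{u(s)}$ with $u(s)=(e^{2\theta s}-1)/(2\theta)$. Then
$$\int_0^\tau[O(s)^2-c\,p(s)]\,ds=\sigma^2\int_0^{u(\tau)}\frac{B_u^2-cu}{(1+2\theta u)^2}\,du.$$
The weight $(1+2\theta u)^{-2}$ is a nonnegative mixture of the indicators $\mathbf 1_{\{u<v\}}$. Apply (17) with $\nu=\min\{u(\tau),v\}$ and integrate over $v$. ∎

Lemma 5 gives $\Phi_{cp}\ge0$. By Lemma 4, each term of (4) therefore satisfies
$$\mathbb E\Big[\int_0^{\tau_i}[m(O_i-\tilde b_i)^2+\bar p]\,ds\ \Big|\ \mathcal G_0\Big]\ge c\,\mathbb E\Big[\int_0^{\tau_i}[m\,p(s)+\bar p]\,ds\ \Big|\ \mathcal G_0\Big].$$
Combine this with (4) and (5), sum over the sources, and let $t\to\infty$ and then $H\to\infty$. Every design satisfies
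$$J(\pi,b)\ge c\,\limsup_{t\to\infty}\frac1t\sum_nw_n\,\mathbb E_\pi\int_0^tp_n(\Delta_n(u))\,du.\tag{18}$$

Let $\tilde\pi$ run $\pi$ on privately generated independent copies of the sources, using the actual delivery times. Whenever $\pi$ samples a copy, $\tilde\pi$ samples the corresponding real source. This scheduler is causal, feasible, and signal-agnostic, and its AoI processes have the same law as those of $\pi$. The right side of (18) is thus $c\,J(\tilde\pi,0)\ge c\,J_{\rm age}$. Taking the infimum over $(\pi,b)$ proves the theorem. ∎
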